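# The exact pressure and critical load of Minimal Dense Associative Memories with extremely noisy patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alemanno, Centonze and Fachechi introduced a dense associative memory that stores $K\simeq\alpha N$ patterns hidden in Gaussian noise of size $\sqrt N$. Assuming replica symmetry, they obtained its pressure and a critical load $0.65$. We solve this model, and its extension to tensors of any order, with no ansatz. At every temperature, load and noise level we prove a variational formula for the pressure at prescribed magnetization, and we show that mixtures of patterns are exponentially suppressed. The formula contains a term that is missing from the earlier solution, due to the noise of the retrieved pattern itself. We then find exactly the loads for which retrieval occurs at some temperature, as a metastable state or at equilibrium. For the original model the two thresholds are numerically about $0.55$ and $0.52$. We prove that both are below $0.64$, so the value $0.65$ is reached at no temperature.

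## 1 Introduction

Dense associative memories [2] replace the pairwise couplings of the Hopfield model by $P$-wise ones, and can store of order $N^{P-1}$ patterns [3]. It was proposed in [4] that part of this capacity can be traded for tolerance to noise. Alemanno, Centonze and Fachechi [1] studied this trade in a simple quartic network, the *Minimal Dense Associative Memory* (MDAM). Their main result is a replica symmetric (RS) pressure, from which they deduce a phase diagram and the zero-temperature critical load $0.65$. Later work on dense networks has treated other kinds of noise [5] and one step of replica symmetry breaking [6], again within an ansatz.

The obstacle to an exact solution is that the MDAM is a bipartite spin glass with a non-convex covariance. Such systems have only recently become accessible, through Mourrat's Hamilton–Jacobi approach [7]. Their free energy is now known for Ising spins [8, 9], for spherical spins [10] and for general bounded spins [11]. The closest work to ours is the solution of the pairwise Hopfield model by Ali, Boursier, Chen, Ho, Issa and Mourrat [12]; see also [13, 14]. That paper identifies the total free energy. It gives no sharp retrieval threshold, and it leaves as an expectation that only one pattern is retrieved. None of these results covers the MDAM, which has a tensor interaction, an unbounded hidden layer and extensively many planted signals.

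Here we prove two theorems.

* Theorem 1 gives the pressure of the MDAM at every value of the magnetization, for all parameters, and shows that pure states dominate mixtures. It also shows that the formula of [1] needs a correction already at the RS level (Remark 2).
* Theorem 2 gives the critical load, optimized over the temperature, as a one-dimensional maximization. It holds whatever the pattern of replica symmetry breaking.

Our main external input is the Hopf formula of [11]; the results we quote are stated in Appendix A.1. From [12] we borrow two ideas: to retain finitely many patterns, and to use concavity of the Parisi solution in the squared field. The optimal temperature in Theorem 2 is a Nishimori temperature [15], and the potential $V$ below is of the kind known from tensor estimation [16, 17]. Those works concern equilibrium at that one temperature, whereas we need metastable states and all temperatures.

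## 2 Minimal Dense Associative Memory

**Definition 1.** Fix an integer $p\ge2$ and $\alpha,\beta,\Delta>0$, and let $K/N\to\alpha$. For $\sigma\in\{\pm1\}^N$ the cost function is

$$
\mathcal H(\sigma)=-\frac1{2N^{2p-1}}\sum_{\mu=1}^K\big(\eta^\mu\cdot\sigma^{\otimes p}\big)^2,\qquad 
\eta^\mu=\frac{(\xi^\mu)^{\otimes p}+\sqrt{\Delta N^{p-1}}\,J^\mu}{\sqrt{1+\alpha}} .
\tag{2.1}
$$

The $\xi_i^\mu$ are uniform signs, the $N^p$ entries of each $J^\mu$ are standard Gaussian, and all these variables are independent. We write $Z_N(B)=\sum_{\sigma\in B}e^{-\beta\mathcal H(\sigma)}$, and $Z_N$ for the full sum.

**Remark 1.** The model computed in [1] is $p=2$, $\Delta=\alpha$. If $J^\mu$ is instead a symmetric matrix with entries of unit variance, one gets $\Delta=2\alpha$. In both cases the remaining differences ($K/N$ in place of $\alpha$, and the diagonal) are negligible by Lemma 1 below.

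**Definition 2.** The Mattis magnetizations are $m_\mu=\xi^\mu\cdot\sigma/N$. The total magnetization is $M=(\sum_\mu m_\mu^{2p})^{1/2p}$, and $m_{(2)}$ is the second largest of the $|m_\mu|$.

Put $g_\mu(\sigma)=N^{-p/2}J^\mu\cdot\sigma^{\otimes p}$ and $g=(g_\mu)_{\mu\le K}$. The $g_\mu$ are independent Gaussian fields with covariance $(\sigma\cdot\sigma'/N)^p$, and

$$
-\beta\mathcal H(\sigma)=\frac\lambda2\sum_{\mu=1}^K\Big(g_\mu(\sigma)+\sqrt{N/\Delta}\;m_\mu^p\Big)^2,\qquad \lambda=\frac{\beta\Delta}{1+\alpha}.
\tag{2.2}
$$

Let $\mathcal Q$ be the cone of bounded, nondecreasing, right-continuous paths $[0,1)\to[0,\infty)$, with the $L^2$ product $\langle\cdot,\cdot\rangle$. Let $\mathcal Q_1$ be the set of those with values in $[0,1]$. It is convex, and compact in $L^1$.

**Definition 3.** For $\hat q\in\mathcal Q$ let $\zeta(t)=|\{u:\hat q(u)\le t\}|$. Let $\Phi_{\hat q}$ solve the Parisi equation

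$$
\partial_t\Phi+\tfrac12\big(\partial_x^2\Phi+\zeta(t)(\partial_x\Phi)^2\big)=0,\qquad \Phi(T,x)=\ln2\cosh x-T/2 .
$$

The choice of $T\ge\sup\hat q$ does not matter. For $|m|\le1$, the entropy $S_m$ is defined by

$$
\Psi_m(\hat q)=\inf_{h\in\mathbb R}\{\Phi_{\hat q}(0,h)-hm\},\qquad 
S_m(q)=\sup_{\hat q\in\mathcal Q}\big\{\Psi_m(\hat q)+\tfrac12\langle q,\hat q\rangle\big\}.
\tag{2.3}
$$

For $q\in\mathcal Q_1$ and $v\ge0$, the energy $\mathcal E$ is defined by

$$
D_q(x)=1-\lambda+\lambda\int_0^1\max\{x,q(u)^p\}\,du,\qquad 
\mathcal E(q;v)=\frac{\lambda v}{2D_q(0)}+\frac{\alpha\lambda}2\int_0^1\frac{dx}{D_q(x)},
\tag{2.4}
$$

with $\mathcal E=+\infty$ if $D_q(0)\le0$. The pressure at magnetization $m\in[0,1]$ is

$$
\mathcal A(m)=\inf_{q\in\mathcal Q_1}\big\{S_m(q)+\mathcal E(q;m^{2p}/\Delta)\big\}.
\tag{2.5}
$$

**Theorem 1.** *The function $\mathcal A$ is finite and continuous. For every open interval $I$ that meets $[0,1]$ and every $\varepsilon>0$, almost surely,*

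$$
\lim_{N\to\infty}\frac1N\ln Z_N(M\in I)=\sup_{I\cap[0,1]}\mathcal A,
\tag{2.6}
$$

$$
\limsup_{N\to\infty}\frac1N\ln Z_N\big(M\in I,\ m_{(2)}\ge\varepsilon\big)\le\sup_{I\cap[0,1]}\mathcal A-\frac{\varepsilon^2}4 .
\tag{2.7}
$$

*The quenched pressure $A=\lim N^{-1}\mathbb E\ln Z_N$ exists and equals $\max_{[0,1]}\mathcal A$.*

**Remark 2.** Take $p=2$, $\Delta=\alpha$ and constant paths. Write $D=1-\lambda(1-q^2)$, and let $\mathcal Dx$ be the standard Gaussian measure. The functional in (2.3)–(2.5) becomes

$$
\int\!\mathcal Dx\,\ln2\cosh(h+\sqrt{\hat q}\,x)-hm-\frac{\hat q}2(1-q)-\frac\alpha2\ln D+\frac{\alpha\lambda q^2}{2D}+\frac{\lambda m^4}{2\alpha D}.
$$

Its stationary points solve

$$
\begin{aligned}
m&=\int\!\mathcal Dx\,\tanh(h+\sqrt{\hat q}\,x),& h&=\frac{2\lambda m^3}{\alpha D},\\
q&=\int\!\mathcal Dx\,\tanh^2(h+\sqrt{\hat q}\,x),& \hat q&=\frac{2\lambda^2q\,(m^4+\alpha^2q^2)}{\alpha D^2}.
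\end{aligned}
\tag{2.8}
$$

The RS pressure of [1] is what results when $D$ is replaced by $1$ in the last term of the functional. The difference arises because [1] discards $g_1(\sigma)$ as being $O(1)$. That is its size at a fixed $\sigma$. Its maximum over $\sigma$ is of order $\sqrt N$, and the cross term $\sqrt N\,m_1^2\,g_1(\sigma)$ in (2.2) is a full Sherrington–Kirkpatrick Hamiltonian.

We prove Theorem 1 in two steps and then turn to the phase diagram.

### 2.1 Step One: a single slice

For a nonempty set $\Sigma$ of configurations and a map $y:\Sigma\to\mathbb R^K$, put

$$
Y_N(\Sigma,y)=\Big(\frac1N\ln\sum_{\sigma\in\Sigma}e^{\frac\lambda2|g(\sigma)+y(\sigma)|^2}\Big)^{1/2}.
$$

**Lemma 1.** *We have $|Y_N(\Sigma,y)-Y_N(\Sigma,y')|\le\sqrt{\lambda/2N}\,\max_\Sigma|y-y'|$. For fixed $\Sigma$ and $y$, the variable $Y_N$ is $\sqrt{\lambda/2N}$-Lipschitz in $J$, and $\mathbb P(|Y_N-\mathbb EY_N|>\varepsilon)\le2e^{-N\varepsilon^2/\lambda}$.*

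*Proof.* Every $\sigma\in\Sigma$ satisfies $\frac\lambda2|g(\sigma)+y(\sigma)|^2\le NY_N^2$. So along the segment from $y$ to $y'$, the derivative of $NY_N^2$ is at most $\sqrt{2\lambda N}\,Y_N\max|y-y'|$ in absolute value. This gives the first claim. Replacing $J$ by $J'$ moves each $g(\sigma)$ by at most $|J-J'|$, and the rest is Gaussian concentration. ∎

Split the sites into a fixed number of classes $\tau$ of asymptotically equal sizes, and write $\mathrm{Av}$ for the uniform average over $\tau$. A *slice* is a set of configurations with a prescribed mean spin in each class. The list of these means is its *profile*.

**Proposition 1.** *Let $\Sigma_N$ be slices whose profiles converge to $a=(a_\tau)$. Let $y_N\in\mathbb R^K$ be constant vectors with $|y_N|^2/N\to v$. Then $(\mathbb EY_N(\Sigma_N,y_N))^2$ converges to*

$$
F(a,v)=\inf_{(q_\tau)}\big\{\mathrm{Av}\,S_{a_\tau}(q_\tau)+\mathcal E(\bar q;v)\big\},\qquad q_\tau\in\mathcal Q_1,\quad \bar q=\mathrm{Av}\,q_\tau .
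\tag{2.9}
$$

The proof is in Appendix A.2. Since the statement holds along every such sequence, $F$ is continuous and the convergence is uniform over profiles and bounded $v$. With a single class we write $F(m,v)$. This function is even in $m$, and $\mathcal A(m)=F(m,m^{2p}/\Delta)$. In particular $\mathcal A$ is finite and continuous.

### 2.2 Step Two: extensively many patterns

Any $k$ patterns split the sites into classes $\tau\in\{\pm1\}^k$, according to their $k$ entries at each site. A profile $a$ then has the Mattis magnetizations $\mathbf m=\mathrm{Av}\,a_\tau\tau\in\mathbb R^k$. Bessel's inequality gives $\|\mathbf m\|_2\le1$.

**Proposition 2.** *If $0\le m\le\|\mathbf m\|_2$ and $\delta=\frac12(\|\mathbf m\|_2^2-m^2)$, then $F(a,v)\le F(m,v)-\delta$.*

*Proof.* Fix $\hat q$ and write $\Phi=\Phi_{\hat q}$. The function $x\mapsto\Phi(0,\sqrt x)$ is concave [12]. Indeed, $w=\partial_x^3\Phi$ solves

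$$
\partial_tw+\tfrac12\partial_x^2w+\zeta\,\partial_x\Phi\,\partial_xw+3\zeta\,\partial_x^2\Phi\,w=0,
$$

vanishes at $x=0$, and is nonpositive for $x\ge0$ at time $T$. By the maximum principle $\partial_x\Phi(0,\cdot)$ is concave on $[0,\infty)$, so $\partial_x\Phi(0,x)/x$ is nonincreasing.

Choose a unit vector $e$ with $e\cdot\mathbf m=\|\mathbf m\|_2$, and test $\Psi_{a_\tau}$ with the field $h\,e\cdot\tau$. Jensen's inequality and optimization over $h$ give the first bound in

$$
\mathrm{Av}\,\Psi_{a_\tau}(\hat q)\le\Psi_{\|\mathbf m\|_2}(\hat q)\le\Psi_m(\hat q)-\delta .
\tag{2.10}
$$

The second holds because $\partial_x^2\Phi\le1$ makes the even function $m\mapsto\Psi_m(\hat q)+m^2/2$ concave.

Now fix $q\in\mathcal Q_1$ with $S_m(q)<\infty$. The expression $\mathrm{Av}\,S_{a_\tau}(q_\tau)+\frac12\langle q-\bar q,\hat q\rangle$ is affine in $\hat q$. It is convex and lower semicontinuous in $(q_\tau)$, which ranges over a compact convex set. The minimax theorem, the duality (A.2) and (2.10) give

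$$
\min_{(q_\tau)}\sup_{\hat q}\Big\{\mathrm{Av}\,S_{a_\tau}(q_\tau)+\tfrac12\langle q-\bar q,\hat q\rangle\Big\}
=\sup_{\hat q}\Big\{\mathrm{Av}\,\Psi_{a_\tau}(\hat q)+\tfrac12\langle q,\hat q\rangle\Big\}\le S_m(q)-\delta .
$$

Since $\mathcal Q$ is a cone, a minimizer satisfies $\mathrm{Av}\,S_{a_\tau}(q_\tau)\le S_m(q)-\delta$ and $\langle\bar q-q,\hat q\rangle\ge0$ for all $\hat q\in\mathcal Q$.

The function $f(y)=\max\{x,y^p\}$ is convex and nondecreasing on $[0,\infty)$. With $f'$ its right derivative, we get $\int f(\bar q)-\int f(q)\ge\langle\bar q-q,f'\circ q\rangle\ge0$. Hence $D_{\bar q}\ge D_q$ and $\mathcal E(\bar q;v)\le\mathcal E(q;v)$. Taking the infimum over $q$ ends the proof. ∎

*Proof of Theorem 1. Upper bounds.* Fix $k\ge2$. Almost surely, for large $N$, two properties hold.

* For all $\sigma$ we have $\sum_\mu m_\mu^2\le C$, with $C=C(\alpha)$. This is the usual bound on the operator norm of the pattern matrix.
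* For every set of $k$ patterns, each class has $2^{-k}N+O(N^{2/3})$ sites. This follows from Hoeffding's inequality.

Condition on the patterns. Group the configurations according to the set $P$ of indices of their $k$ largest $|m_\mu|$, and to their profile $a$ on the corresponding classes. There are polynomially many groups. Within a group,

$$
\sum_{\mu\notin P}m_\mu^{2p}\le C(C/k)^{p-1}=:\delta_k^2 ,
$$

and $\delta_k\to0$ because $p\ge2$. In particular $|M-\|\mathbf m\|_{2p}|\le\delta_k^{1/p}+o(1)$.

Erase from (2.2) the signals with $\mu\notin P$. By Lemma 1 this changes $Y_N$ by $O(\delta_k)$. Then enlarge the group to its whole slice. The remaining shift $y$ is constant there, with $|y|^2/N=\|\mathbf m\|_{2p}^{2p}/\Delta+o(1)$. Apply Propositions 1 and 2, and the concentration in Lemma 1 with a union bound. Almost surely, and uniformly over the groups,

$$
\frac1N\ln Z_N(\text{group})\le\mathcal A(\|\mathbf m\|_{2p})-\tfrac12\big(\|\mathbf m\|_2^2-\|\mathbf m\|_{2p}^2\big)+O(\delta_k)+o(1).
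$$

If $x\ge x'$ are the two largest squared coordinates of $\mathbf m$, then

$$
\|\mathbf m\|_2^2-\|\mathbf m\|_{2p}^2\ge\|\mathbf m\|_2^2-\|\mathbf m\|_4^2\ge x+x'-\sqrt{x^2+x'^2}\ge x'/2 .
$$

Sum over the groups that meet the event in question, and let $N\to\infty$ and then $k\to\infty$. By continuity of $\mathcal A$ we obtain (2.7) and the upper bound in (2.6).

*Lower bound.* Take $m\in I\cap[0,1]$ and attainable values $m^{(N)}\to m$. After the gauge change $\sigma_i\mapsto\xi_i^1\sigma_i$, the set $\Sigma=\{m_1=m^{(N)}\}$ is a slice with one class. Consider on $\Sigma$ the model in which all signals but the first are erased. Its pressure tends to $\mathcal A(m)$ almost surely, and its Gibbs measure is independent of $\xi^2,\dots,\xi^K$.

Let $\Sigma'\subset\Sigma$ be the set where $\max_{\mu\ge2}|m_\mu|\le N^{-1/3}$. The expected Gibbs weight of $\Sigma\setminus\Sigma'$ is at most $2Ke^{-N^{1/3}/2}$. So almost surely $\Sigma'$ has weight at least $1/2$ for large $N$. On $\Sigma'$ we have $\sum_{\mu\ge2}m_\mu^{2p}\le KN^{-4/3}\to0$. Hence $M\in I$ there, and by Lemma 1 restoring the erased signals costs $o(1)$. This proves (2.6).

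Finally,

$$
0\le\frac1N\ln Z_N\le\ln2+\frac\lambda N\max_\sigma|g|^2+\frac\lambda\Delta\max_\sigma\sum_\mu m_\mu^2 .
$$

The right side is bounded in $L^2$, so the expectations converge as well. ∎

### 2.3 Phase Diagram

**Definition 4.** A *retrieval state* is a strict local maximum of $\mathcal A$ at some $m>0$. There is *retrieval at equilibrium* if $\max\mathcal A>\mathcal A(0)$.

Theorem 1 explains these terms. Condition the Gibbs measure on $M$ lying in a small interval around a retrieval state $m$. It then concentrates on configurations with overlap close to $\pm m$ with one pattern and close to $0$ with all the others. The ends of the interval have exponentially small weight, so the state is enclosed by an extensive free energy barrier.

The function

$$
\rho(\gamma)=\int\!\mathcal Dx\,\tanh(\gamma+\sqrt\gamma\,x)
$$

is an increasing bijection from $[0,\infty)$ to $[0,1)$. Define

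$$
G(y)=\frac{p\,y^{2p-1}}{\Delta(y^p+\alpha\Delta)},\qquad 
V(m)=\frac12\int_0^m\big(G(y)-\rho^{-1}(y)\big)\,dy,\qquad 
\beta_*=\frac{1+\alpha}{\Delta(1+\alpha\Delta)} .
$$

**Theorem 2.**

*(i) A retrieval state exists for some $\beta$ if and only if*

$$
\alpha<\alpha_*(\Delta):=\sup_{\gamma>0}\Big\{\frac{p\,\rho(\gamma)^{2p-1}}{\Delta^2\gamma}-\frac{\rho(\gamma)^p}\Delta\Big\}.
\tag{2.11}
$$

*If (2.11) holds, one exists at $\beta_*$. If it fails, $\mathcal A$ is nonincreasing for every $\beta$.*

*(ii) There is retrieval at equilibrium for some $\beta$ if and only if $\max V>0$, and it then occurs at $\beta_*$. If $V<0$ on $(0,1]$, then $0$ is the only maximizer of $\mathcal A$ for every $\beta$.*

*(iii) At $\beta=\beta_*$ the pressure is $A=\ln2+\frac\alpha2\ln\big(1+\frac1{\alpha\Delta}\big)+\max V$.*

The proof is in Appendix B. For the quartic network we obtain the following, proved in Appendix C.

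**Corollary 1.** *Let $p=2$.*

*(a) For the model of [1], where $\Delta=\alpha$, a retrieval state exists at some temperature if and only if $\alpha<\alpha_c$. Here $\alpha_c$ is the positive root of*

$$
\alpha^3=\sup_{\gamma>0}\big\{2\rho(\gamma)^3/\gamma-\alpha\rho(\gamma)^2\big\},
\tag{2.12}
$$

*and $1/2\le\alpha_c<0.64$. For $\alpha>\alpha_c$, the RS equations (2.8) also have no solution with $m>0$.*

*(b) Retrieval is possible at some positive load and some temperature if and only if $\Delta<2$. The threshold for the noise amplitude is therefore exactly $\sqrt{2N}$.*

A numerical evaluation gives $\alpha_c\approx0.55$, and shows that for $\Delta=\alpha$ the condition $\max V>0$ holds up to $\alpha\approx0.52$. These two decimal values are not used in any proof.

## 3 Conclusions

The pressure of the MDAM is given by (2.5) throughout the phase diagram, at equilibrium and at every other magnetization. The qualitative picture of [1] is confirmed: a linear number of patterns can be retrieved under noise of order $\sqrt N$, and pure states dominate mixtures. The numbers change, because the retrieved pattern brings its own noise into the local fields. The largest load is the root of (2.12), and every smaller load admits retrieval at the positive temperature $1/\beta_*$.

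At other temperatures the critical line is determined by (2.5) and bounded by (2.11). We do not have a closed form for it.

## A Slice computations: details

### A.1 Quoted results

**(F1) The Parisi equation** [18, 19], [20, Lemma 3.1]. The function $\Phi_{\hat q}$ is even in $x$. It satisfies $0<\partial_x^2\Phi\le1$, and $\partial_x\Phi(t,\cdot)$ maps $\mathbb R$ onto $(-1,1)$. Its $x$-derivatives of positive order are bounded and continuous. These derivatives and $\Phi$ itself are Lipschitz functions of $\hat q\in L^1$ in the uniform norm. Moreover,

$$
\Phi_{\hat q}(0,h)=\max_w\mathbb E\Big[\ln2\cosh\Big(h+\int_0^T\!\zeta w\,dt+B_T\Big)-\frac12\int_0^T\!\zeta w^2dt\Big]-\frac T2 ,
\tag{A.1}
$$

where $B$ is a Brownian motion and $w$ ranges over progressively measurable processes with $|w|\le1$. The maximum is attained at $w_t=\partial_x\Phi(t,X_t)$, where $dX=\zeta\,\partial_x\Phi\,dt+dB$ and $X_0=h$. This $w$ is a martingale, with $dw=\partial_x^2\Phi\,dB$.

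**(F2) Concavity** [9, Proposition 6.10], [12, Lemma 2.1]. The function $\Psi_m$ is concave and $\frac12$-Lipschitz in $L^1$. At every point it has a supergradient in $-\frac12\mathcal Q_1$. Consequently $S_m=+\infty$ on $\mathcal Q\setminus\mathcal Q_1$, and

$$
\Psi_m(\hat q)=\inf_{q\in\mathcal Q}\big\{S_m(q)-\tfrac12\langle q,\hat q\rangle\big\}.
\tag{A.2}
$$

The next two statements use the *one-body pressure* of a sequence of measures $\pi$ on the spheres $\{\omega\in\mathbb R^n:|\omega|^2=n\}$. For a step path $\hat q$, it is

$$
\lim_{n\to\infty}\frac1n\mathbb E\ln\sum_xv_x\int e^{\omega\cdot y(x)}\pi(d\omega)-\frac12\sup\hat q .
$$

Here $(v_x)$ is the Ruelle cascade associated with $\hat q$, and $y_1,\dots,y_n$ are independent Gaussian fields on its leaves with covariance prescribed by $\hat q$. The definition extends to $\mathcal Q$ by continuity in $L^1$. For the counting measure on Ising configurations with mean tending to $m$, the one-body pressure is $\Psi_m$ [9, Proposition 7.5].

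**(F3) The Hopf formula** [11, Theorem 2.4]. Consider finitely many species $j$, of sizes $n_j$ with $n_j/N\to w_j>0$. The configuration of species $j$ ranges over the permutations of one vector of squared norm $n_j$, whose entries are uniformly bounded and whose empirical measure converges. It carries the uniform probability or, for Ising spins, the counting measure.

Then the one-body pressure $\Psi^j$ exists and satisfies (A.2), with $S^j$ defined from $\Psi^j$ as in (2.3). Let $R_j$ be the overlap in species $j$, normalized by $n_j$. Let $\chi$ be a polynomial with nonnegative coefficients and $\chi(0)=0$. For a centred Gaussian Hamiltonian with covariance $N\chi(R)$,

$$
\lim\frac1N\mathbb E\ln Z=\inf_{q_j\in\mathcal Q}\Big\{\sum_jw_jS^j(q_j)+\frac12\chi(1,\dots,1)-\frac12\int_0^1\chi\big((q_j(u))_j\big)\,du\Big\}.
$$

This is the constrained formula of [11] after a change of sign and a rescaling; (A.2) is its case $t=0$. By Gaussian interpolation, a uniform $o(N)$ change of the covariance does not affect it.

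**(F4) The sphere** [21], in the form of [12, (2.11)]. For the uniform probability $\pi_\circ$ on the sphere and any $T\ge\sup\hat q$, the one-body pressure is

$$
\Psi_\circ(\hat q)=\frac12\inf_b\Big\{b-1-\ln b+\int_0^T\frac{dx}{b-T+\int_0^1\max\{x,\hat q(u)\}du}\Big\}-\frac T2,
$$

where $b>T-\int\hat q$.

### A.2 Evaluation of the hidden layer

We prove Proposition 1. By rotation invariance of $g$ and Lemma 1, we may take $y_N=\sqrt{Nv}\,e_1$, and it suffices to prove that $Y_N^2\to F(a,v)$ in probability. We may also assume $v>0$: as $v\downarrow0$, Lemma 1 controls $Y_N$, and $F(a,v)$ decreases to $F(a,0)$.

Introduce a standard Gaussian hidden layer $z\in\mathbb R^K$, so that

$$
e^{NY_N^2}=\int\mathcal Dz\;e^{\sqrt{\lambda Nv}\,z_1}\sum_{\sigma\in\Sigma_N}e^{\sqrt\lambda\,z\cdot g(\sigma)} .
\tag{A.3}
$$

Write $z=(\sqrt N\,t_1,\,t_2\omega)$ with $t_2\ge0$ and $|\omega|^2=n=K-1$. Put $s=t_1^2$ and $r=t_2^2$, and set

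$$
\Pi_N(t_1,t_2)=\frac1N\ln\sum_{\sigma\in\Sigma_N}\int e^{\sqrt\lambda\,z\cdot g(\sigma)}\,\pi_\circ(d\omega).
$$

**Replacing the sphere by bounded spins.** Fix $\varepsilon>0$. Take a compactly supported law $\nu$ with second moment $1$, at $W_2$ distance less than $\varepsilon$ from the standard Gaussian. Take vectors $\omega^{(n)}$ on the sphere, with uniformly bounded entries and empirical measures tending to $\nu$. Let $\pi_\nu$ be uniform on the permutations of $\omega^{(n)}$.

Consider any pressure of the form

$$
f(\pi)=\frac1n\mathbb E\ln\sum_xv_x\int e^{U(x)+\omega\cdot y(x)}\pi(d\omega).
$$

Here the weights $v_x$ are fixed and summable. The $y_i$ are i.i.d. centred Gaussian fields of variance at most $C$, and $U$ is an independent centred Gaussian field of variance $O(n)$. We claim that, uniformly in the weights,

$$
|f(\pi_\circ)-f(\pi_\nu)|\le2C\varepsilon+o(1).
\tag{A.4}
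$$

Let $\tilde\omega$ be the permutation of $\omega^{(n)}$ that is ordered like $\omega$, and let $B=\{|\omega-\tilde\omega|\le\varepsilon\sqrt n\}$. This set is permutation invariant, and $\pi_\circ(B)\to1$. The map $\omega\mapsto\tilde\omega$ sends $\pi_\circ(\cdot\,|B)$ to $\pi_\nu$, and on $B$ it changes scalar products by at most $2\varepsilon n$. Gaussian interpolation gives $|f(\pi_\circ(\cdot\,|B))-f(\pi_\nu)|\le2C\varepsilon$.

By rotation invariance, the expected Gibbs weight of $B$ in the spherical model is $\pi_\circ(B)$. So the log-partition functions for $\pi_\circ$ and $\pi_\circ(\cdot\,|B)$ differ by $o(1)$ in probability. Both have variance $O(n)$, so their means differ by $O(\sqrt n)$. This proves (A.4).

**The limit at fixed radii.** With $\pi_\nu$ in place of $\pi_\circ$, (F3) applies to $\Pi_N$. The species are the classes $\tau$ and the hidden layer, which has weight $\alpha$, and

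$$
\chi(R)=\lambda\,(\mathrm{Av}\,R_\tau)^p\,(s+\alpha rR_\omega).
$$

Since $\chi$ is affine in $R_\omega$, (A.2) evaluates the infimum over the hidden path as $\alpha\Psi^\nu(\lambda r\bar q^{\,p})$.

Apply (A.4) to $\Pi_N$. Apply it also, conditionally on the cascade, to the one-body pressures, where it gives $|\Psi^\nu(\hat q)-\Psi_\circ(\hat q)|\le2\varepsilon\sup\hat q$. Let $\varepsilon\to0$. Then $\mathbb E\Pi_N$ converges to

$$
\Pi(t_1,t_2)=\min_{(q_\tau)}\Big\{\mathrm{Av}\,S_{a_\tau}(q_\tau)+\frac s2\big(1-D_{\bar q}(0)\big)+\alpha\Psi_\circ(\lambda r\bar q^{\,p})+\frac{\alpha\lambda r}2\Big\}.
$$

The minimum is attained by compactness and lower semicontinuity. By Gaussian concentration, $\Pi_N\to\Pi$ in probability.

**Integrating the radii.** A union bound gives $\max_\sigma|g(\sigma)|\le C'\sqrt N$ with probability tending to one. On this event the convex functions $\Pi_N$ are uniformly Lipschitz. So the convergence is locally uniform, and $\Pi$ is convex and Lipschitz.

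Under $\mathcal Dz$, the pair $(t_1,t_2)$ has large deviation rate $\frac s2+\frac\alpha2(r-1-\ln r)$. Laplace's method in (A.3) gives

$$
Y_N^2\to\max_{t_1,t_2}\Big\{\Pi(t_1,t_2)+\sqrt{\lambda v}\,t_1-\frac s2-\frac\alpha2(r-1-\ln r)\Big\}.
\tag{A.5}
$$

A maximizer has $t_2>0$. It also has $t_1>0$, because $v>0$ and $\Pi$ is even and convex in $t_1$.

Insert (F4) with $T=\lambda r$ and $b=r(1+\ell)$. The limit becomes $\max_{s,r>0}\min_{(q_\tau)}\mathcal G$, where

$$
\mathcal G=\mathrm{Av}\,S_{a_\tau}(q_\tau)+\sqrt{\lambda vs}-\frac s2D_{\bar q}(0)+\frac\alpha2\inf_{\ell>-D_{\bar q}(0)}\{r\ell+L(\ell)\},
$$

$$
L(\ell)=-\ln(1+\ell)+\int_0^1\frac{\lambda\,dx}{\ell+D_{\bar q}(x)} .
$$

**Exchanging the maximum and the minimum.** Let $(s_*,r_*)$ be a maximizer and $(q_\tau^*)$ a minimizer at that point. In (A.5), replace $\Pi$ by an affine function of $(t_1,t_2)$ that supports it there. This gives a smooth function $\mathcal L(s,r)\le\min\mathcal G$, with equality at $(s_*,r_*)$. Thus $\mathcal L$ is maximal at that point, and its gradient vanishes.

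The function $\mathcal G((q_\tau^*),\cdot,\cdot)$ is concave in $(s,r)$. It lies above $\mathcal L$ and touches it at $(s_*,r_*)$. Its only supergradient there is therefore zero, so it is maximal there. Hence $\max\min\mathcal G=\min\sup\mathcal G$.

It remains to compute $\sup_{s,r}\mathcal G$. The function $L$ is convex and strictly decreasing, so for $r=-L'(\ell_0)$ the infimum over $\ell$ is attained at $\ell_0$.

If $D_{\bar q}(0)>0$, the supremum over $r$ of that infimum is $L(0)$, and the supremum over $s$ is $\lambda v/(2D_{\bar q}(0))$. These contributions add up to $\mathcal E(\bar q;v)$.

If $D_{\bar q}(0)\le0$, every admissible $\ell_0$ is positive, so the supremum over $r$ is at least $L(\ell_0)$. Since $D_{\bar q}(x)\le D_{\bar q}(0)+\lambda x$, this diverges as $\ell_0\downarrow-D_{\bar q}(0)$. In both cases we obtain (2.9). ∎

## B Critical capacity analysis

### B.1 Preliminaries

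If $X\sim\mathcal N(h,t)$ and $\varphi$ is odd, symmetrizing the density gives $\mathbb E\varphi(X)=\mathbb E[\varphi(X)\tanh(hX/t)]$. In particular $\rho(\gamma)=\int\mathcal Dx\,\tanh^2(\gamma+\sqrt\gamma x)$. By Cauchy–Schwarz,

$$
(\mathbb E\varphi(X))^2\le\rho(h^2/t)\;\mathbb E\varphi(X)^2 .
\tag{B.1}
$$

We also use a standard fact from filtering: with a fair random sign, $\pm t+B_t$ is a weak solution of $dX=\tanh X\,dt+dB$ started at $0$. Along it $\mathbb E\tanh^2X_t=\rho(t)$, and Itô's formula gives

$$
0<\rho'(t)=\mathbb E\cosh^{-4}X_t\le1-\rho(t).
\tag{B.2}
$$

For $0\le m<1$ and $\hat q\in\mathcal Q$, let $h\ge0$ solve $\partial_x\Phi_{\hat q}(0,h)=m$. Take $X$ and $w$ as in (F1), and put $\Gamma(t)=\Gamma_{\hat q,m}(t)=\mathbb Ew_t^2$. This function is $C^1$ and increasing, with $\Gamma(0)=m^2$ and $\Gamma'(t)=\mathbb E[\partial_x^2\Phi(t,X_t)^2]$.

**Lemma 2.** *For every $\hat q'\in\mathcal Q$,*

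$$
\Psi_m(\hat q')\ge\Psi_m(\hat q)-\frac12\int_0^1du\int_{\hat q(u)}^{\hat q'(u)}\Gamma(t)\,dt .
\tag{B.3}
$$

*The derivative of $\Psi_m$ at $\hat q$ in the direction $\hat q'-\hat q$ is $-\frac12\langle\Gamma\circ\hat q,\hat q'-\hat q\rangle$, and*

$$
S_m(\Gamma\circ\hat q)=\Psi_m(\hat q)+\tfrac12\langle\Gamma\circ\hat q,\hat q\rangle .
\tag{B.4}
$$

*Proof.* Use $w$ as a control in (A.1) for $(\hat q',h')$. Bound $\ln\cosh$ below by its tangent at $X_T$, whose slope is $w_T$. Since $w$ is a martingale of mean $m$,

$$
\Phi_{\hat q'}(0,h')\ge\Phi_{\hat q}(0,h)+m(h'-h)+\frac12\int_0^T(\zeta'-\zeta)\,\Gamma\,dt ,
$$

where $\zeta'$ corresponds to $\hat q'$. This is (B.3), and it bounds the directional derivative from below. Exchanging the two paths gives the matching upper bound, because $\Gamma$ depends continuously on $\hat q$ by (F1) and Gronwall's lemma. By concavity, $\hat q$ then maximizes $\Psi_m+\frac12\langle\Gamma\circ\hat q,\cdot\rangle$, which is (B.4). ∎

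For $q\in\mathcal Q_1$ with $D_q(0)>0$, and $v=m^{2p}/\Delta$, define

$$
\theta(y)=p\lambda^2y^{p-1}\Big(\frac v{D_q(0)^2}+\alpha\int_0^{y^p}\frac{dx}{D_q(x)^2}\Big).
$$

This function is $C^1$ and strictly increasing on $[0,1]$, with $\theta(0)=0$. Expanding $1/D$ to first order in (2.4) gives

$$
\mathcal E(q';v)=\mathcal E(q;v)-\frac12\int_0^1du\int_{q(u)}^{q'(u)}\theta(y)\,dy+\text{remainder}.
\tag{B.5}
$$

The remainder is nonnegative for every $q'\in\mathcal Q_1$, by convexity of $1/D$. It is $O(\|q'-q\|_\infty^2)$ as $q'\to q$.

### B.2 A bound valid at all temperatures

**Proposition 3.** *If $G\le\rho^{-1}$ on $(0,1)$, then $\mathcal A$ is nonincreasing for every $\beta$.*

*Proof.* Fix $m\in(0,1)$. Since $v>0$, the functional in (2.5) is lower semicontinuous. It has a minimizer $q$, with $D_0:=D_q(0)>0$. Put $\hat q=\theta\circ q$ and $\tilde q=\Gamma\circ\hat q$.

*Self-consistency: $q=\tilde q$.* By (B.5) and convexity of $S_m$, the path $q$ also minimizes $S_m-\frac12\langle\cdot,\hat q\rangle$. By (A.2),

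$$
S_m(q)=\Psi_m(\hat q)+\tfrac12\langle q,\hat q\rangle ,
$$

so $\hat q$ attains the supremum in (2.3). If $f$ is $1$-Lipschitz with $f(0)=0$, both paths $\hat q\pm f\circ\hat q$ lie in $\mathcal Q$. Lemma 2 then gives $\langle q-\tilde q,f\circ\hat q\rangle=0$. As $\theta$ is injective, $q-\tilde q$ is a function of $\hat q$. Hence $q=\tilde q$ almost everywhere on $\{q>0\}$.

On $\{q=0\}$ we have $\hat q=0$ and $\tilde q=m^2$. So (B.4) gives $S_m(\tilde q)=S_m(q)$. If this set had positive measure, we would have $\mathcal E(\tilde q;v)<\mathcal E(q;v)$, contradicting minimality. Thus $q=\tilde q$ almost everywhere, and everywhere by right-continuity.

*The slope of $\mathcal A$.* For $m'$ near $m$, test (2.5) with $q'=\Gamma_{\hat q,m'}\circ\hat q$. By (F1), $\|q'-q\|_\infty=O(|m'-m|)$. Use (B.4), (B.5) and $\partial_m\Psi_m(\hat q)=-h$. The terms linear in $q'-q$ cancel, leaving

$$
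\mathcal A(m')\le\mathcal A(m)+(h_*-h)(m'-m)+O(|m'-m|^2),\qquad h_*=\frac{p\lambda m^{2p-1}}{\Delta D_0}.
\tag{B.6}
$$

*The sign of the slope.* Let $q_0=q(0)\ge m^2$ and $\hat q_0=\hat q(0)$. Since $D_q=D_0$ on $[0,q_0^p]$,

$$
\hat q_0=\frac{p\lambda^2q_0^{p-1}(v+\alpha q_0^p)}{D_0^2},\qquad\text{and therefore}\qquad\frac{h_*^2}{\hat q_0}=G\Big(\frac{m^2}{q_0}\Big).
$$

Both the temperature and the rest of the path have dropped out of this identity.

On $[0,\hat q_0)$ we have $\zeta=0$, so $X_{\hat q_0}\sim\mathcal N(h,\hat q_0)$. The odd function $\partial_x\Phi(\hat q_0,\cdot)$ of this variable has mean $m$ and second moment $\Gamma(\hat q_0)=q_0$. By (B.1), $m^2/q_0\le\rho(h^2/\hat q_0)<1$. Hence

$$
\frac{h_*^2}{\hat q_0}=G\Big(\frac{m^2}{q_0}\Big)\le\rho^{-1}\Big(\frac{m^2}{q_0}\Big)\le\frac{h^2}{\hat q_0},
$$

and $h_*\le h$. By (B.6), the continuous function $\mathcal A$ has nonpositive upper right derivative at every point of $(0,1)$. It is therefore nonincreasing. ∎

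### B.3 Replica symmetry at the optimal temperature

Put $c=\alpha\Delta$, so that $\beta=\beta_*$ means $\lambda=1/(1+c)$. Let $\mathcal B=\ln2+\frac\alpha2\ln(1+1/c)+V$. The next proof is in the spirit of the test for replica symmetry in [22].

**Proposition 4.** *At $\beta=\beta_*$ we have $\mathcal A\le\mathcal B$. Equality holds at every $m\in[0,1)$ such that $V'(m)=0$ and $V(m)=\max_{[m,1]}V$.*

*Proof. Upper bound.* Let $m\in[0,1)$ and $\gamma=\rho^{-1}(m)$. For the constant path $\hat q\equiv\gamma$ we have $h=\gamma$ and $\Gamma(\gamma)=m$. By (B.4), the constant path $q\equiv m$ has entropy

$$
S_m(m)=\int\!\mathcal Dx\,\ln2\cosh(\gamma+\sqrt\gamma x)-\frac\gamma2(1+m)=\ln2-\frac12\int_0^m\rho^{-1}.
$$

The last step holds because the Gaussian integral has $\gamma$-derivative $(1+\rho(\gamma))/2$. For the same path $D_q(x)=\lambda(c+\max\{x,m^p\})$, so

$$
\mathcal E(m;v)=\frac{m^p}{2\Delta}+\frac\alpha2\ln\frac{1+c}{c+m^p}=\frac\alpha2\ln\Big(1+\frac1c\Big)+\frac12\int_0^mG .
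$$

The sum is $\mathcal B(m)$. Thus $\mathcal A\le\mathcal B$, at $m=1$ by continuity.

*Lower bound.* Now let $m$ satisfy the two hypotheses, so that $G(m)=\gamma$. Let $\theta$ and $\Gamma$ be the functions attached to the two constant paths above, with $T\ge G(1)$. Direct integration gives

$$
\theta(y)=\frac{p\,y^{p-1}(m^{2p}+c\,y^p)}{\Delta(c+m^p)^2}\quad(y\le m),\qquad \theta(y)=G(y)\quad(y\ge m).
$$

For $t\ge\gamma$, the process $X$ has the odd drift $\tanh$ and starts from $X_\gamma\sim\mathcal N(\gamma,\gamma)$. So $|X_t|$ has the law of $|t+B_t|$, and $\Gamma(t)=\rho(t)$. For $t\le\gamma$, the process $\partial_x^2\Phi(t,X_t)$ is a martingale, so $\Gamma$ is convex there.

It follows that $f=\Gamma\circ\theta$ is $C^1$ and convex on $[0,m]$. It equals $\rho\circ G$ on $[m,1]$, it is differentiable across $m$, and $f(m)=m$.

Take any $q'\in\mathcal Q_1$. Bound $S_m(q')$ below by choosing $\theta\circ q'$ in (2.3), and apply (B.3) and (B.5). After an integration by parts,

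$$
S_m(q')+\mathcal E(q';v)\ge\mathcal B(m)+\frac12\int_0^1\mathcal R(q'(u))\,du,\qquad 
\mathcal R(y)=\int_m^y\big(x-f(x)\big)\theta'(x)\,dx .
$$

It remains to show that $\mathcal R\ge0$.

Since $\mathcal R'(1)>0$, the minimum of $\mathcal R$ on $[m,1]$ is attained at $m$ or at an interior critical point. In either case the minimizer $y$ satisfies $\rho(G(y))=y$. At such a point, integration by parts gives

$$
\mathcal R(y)=\int_m^y(\rho^{-1}-G)=2\big(V(m)-V(y)\big)\ge0 .
$$

Hence $\mathcal R\ge0$ on $[m,1]$. If $m>0$, this forces $f'(m)\le1$. By convexity, $f(x)\ge m+f'(m)(x-m)\ge x$ for $x\le m$. So $\mathcal R\ge0$ on $[0,m]$ too. ∎

### B.4 Proof of Theorem 2

**(i)** Condition (2.11) says exactly that $G(y)>\rho^{-1}(y)$ for some $y\in(0,1)$. If it fails, Proposition 3 applies.

If it holds, let $m$ maximize $V$ on $[y,1]$. Since $V'(y)>0$ and $V'\to-\infty$ at $1$, this point is interior. The function $V$ is real-analytic and nonconstant on $(0,1)$, so $m$ is a strict local maximum of $\mathcal B$. By Proposition 4 it is a strict local maximum of $\mathcal A$ at $\beta_*$.

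**(iii)** A global maximizer of $V$ lies in $[0,1)$, and it is a critical point because $V'(0)=0$. Proposition 4 gives $\max\mathcal A=\max\mathcal B$.

**(ii)** If $\max V>0$, then at $\beta_*$ we have $\max\mathcal A=\max\mathcal B>\mathcal B(0)\ge\mathcal A(0)$.

Suppose instead that $V\le0$. Let $\mathbb P_0$ be the law of $J$. Let $\mathbb P_1$ be the law of

$$
\big(J^\mu+c^{-1/2}z_\mu N^{-p/2}\xi^{\otimes p}\big)_{\mu\le K},
$$

where $z$ is an independent standard Gaussian vector and $\xi$ is an independent uniform pattern. Regard $Y_N=Y_N(\{\pm1\}^N,0)$ as a function of these tensors.

Under $\mathbb P_1$, the vector $g(\sigma)$ is shifted by $c^{-1/2}z\,(\xi\cdot\sigma/N)^p$, and $|z|^2/(cN)\to1/\Delta$. Split the cube according to the value of $\xi\cdot\sigma$, and use Proposition 1 and Lemma 1. For every $\beta$, in probability and in $L^1$,

$$
Y_N^2\to\max\mathcal A\ \text{ under }\mathbb P_1,\qquad Y_N^2\to\max_mF(m,0)=\mathcal A(0)\ \text{ under }\mathbb P_0 .
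$$

The last equality holds because $\Psi_m\le\Psi_0$. Integrating out $z$ gives

$$
\frac{d\mathbb P_1}{d\mathbb P_0}=2^{-N}(1+1/c)^{-K/2}\sum_\sigma\exp\frac{|g(\sigma)|^2}{2(1+c)} .
$$

The sum is $e^{NY_N^2}$ at $\beta=\beta_*$. By (iii), the relative entropy therefore satisfies $N^{-1}\mathrm{KL}(\mathbb P_1|\mathbb P_0)\to\max V=0$.

For the standard Gaussian measure $\mathbb P_0$, Talagrand's inequality [23] states that $W_2(\mathbb P_1,\mathbb P_0)^2\le2\,\mathrm{KL}(\mathbb P_1|\mathbb P_0)$. By Lemma 1, for every $\beta$,

$$
|\mathbb E_1Y_N-\mathbb E_0Y_N|\le\sqrt{\lambda\,\mathrm{KL}(\mathbb P_1|\mathbb P_0)/N}\to0 .
$$

Hence $\max\mathcal A=\mathcal A(0)$.

Finally, suppose that $V<0$ on $(0,1]$. This remains true for some $\Delta'<\Delta$, because near $0$ we have $G(y)=O(y^3)$, while $\rho^{-1}(y)\ge y$ by (B.2). Let $\mathcal A'$ be the function (2.5) for $\Delta'$, with the same $\lambda$ and $\alpha$. Since $D_q(0)\le1$,

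$$
\mathcal A(m)+\frac\lambda2m^{2p}\Big(\frac1{\Delta'}-\frac1\Delta\Big)\le\mathcal A'(m)\le\mathcal A'(0)=\mathcal A(0).
$$

So $0$ is the only maximizer. ∎

## C Signal-to-noise analysis

We prove Corollary 1. From (B.1) with $\varphi(x)=x$, and from (B.2),

$$
\frac\gamma{1+\gamma}\le\rho(\gamma)\le1-e^{-\gamma}.
\tag{C.1}
$$

**(a)** With $p=2$ and $\Delta=\alpha$, condition (2.11) says that the left side of (2.12) is smaller than the right side. The right side is continuous and nonincreasing in $\alpha$, and positive at $0$. So (2.12) has a unique positive root $\alpha_c$, and the condition is $\alpha<\alpha_c$.

Here $G(y)=2y^3/(\alpha(y^2+\alpha^2))$. If $\alpha<1/2$, then $G(1/2)>1\ge\rho^{-1}(1/2)$. Hence $\alpha_c\ge1/2$.

In the other direction, $G(y)\le y^2/\alpha^2$, so (C.1) gives

$$
\alpha_c^2\le\sup_{\gamma>0}\frac{(1-e^{-\gamma})^2}\gamma .
$$

The supremum is attained where $e^\gamma=1+2\gamma$, and there it equals $4\gamma/(1+2\gamma)^2$. This root exceeds $5/4$, because $e^{5/4}<7/2$. Therefore $\alpha_c^2<20/49$, and $\alpha_c<0.64$.

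A solution of (2.8) with $m>0$ satisfies $h^2/\hat q=G(y)$ for $y=m^2/q$. By (B.1), $\rho^{-1}(y)\le G(y)$. For $\alpha>\alpha_c$ this is impossible, because $G$ is strictly decreasing in $\alpha$ and $G\le\rho^{-1}$ at $\alpha_c$.

**(b)** For $p=2$, we have $\alpha_*(\Delta)>0$ if and only if $\Delta<2\sup_\gamma\rho(\gamma)/\gamma$. By (C.1) this supremum equals $1$. ∎
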